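\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rate-optimal tree-free confidence intervals at high confidence levels in the Yule--Ornstein--Uhlenbeck model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trait evolves as an Ornstein--Uhlenbeck process along an unobserved unit rate Yule tree with $n$ tips. The adaptation rate $\alpha$ is known, the noise size is unknown, and the normalized ancestral state is fixed. We find, up to constant factors, the shortest median length of a $(1-x)$-level confidence interval for the optimal trait value, for all $\ln(1/x)$ between a large constant and a small multiple of $n^{2\alpha/(2\alpha+1)}$. Above this range no tree-free interval shrinks. The answer has a phase transition at $\alpha=1$, besides the known one at $\alpha=1/2$. For $\alpha\le1$, suitably calibrated intervals based on the sample mean and variance are rate optimal. For $\alpha>1$ they keep the Gaussian length $\sqrt{\ln(1/x)/n}$ only while $\ln(1/x)=O(\sqrt n)$. We construct an interval that keeps it while $\ln(1/x)=O(n^{\alpha/(\alpha+1)})$, and prove that no tree-free interval goes further. If the tree is known, the Gaussian length is attainable in the whole range for every $\alpha>1/2$.
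\end{abstract}

Keywords: Confidence interval, conditioned Yule process, large deviations, lower bound, Ornstein--Uhlenbeck process, phylogenetics

\section{Introduction}

The Ornstein--Uhlenbeck process is the standard model for a trait under stabilizing selection \cite{Hansen}. Its optimum $\theta$ is usually estimated with the help of a phylogeny. Bartoszek and Sagitov \cite{BS} showed how to do without one. They averaged over a Yule tree with $n$ tips and proved that the error of the sample mean is of order $n^{-1/2}$, $(n/\ln n)^{-1/2}$ or $n^{-\alpha}$, according as the adaptation rate $\alpha$ is above, at or below $1/2$. This gave them three asymptotic confidence intervals which use only $\alpha$, the sample mean and the sample variance, together with the normalized ancestral state when $\alpha<1/2$. The same three regimes occur for the branching Ornstein--Uhlenbeck process observed at a fixed time \cite{AM}, and rates for the normal approximation are given in \cite{BE}.

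At a fixed confidence level there is little room for improvement. An\'e, Ho and Roch \cite{AHR} showed that the maximum likelihood estimator on a known Yule tree converges with the same powers of $n$. This suggests that the sample mean is all one needs, and that for $\alpha>1/2$ the dependence costs only a constant factor in the sample size.

We show where these conclusions stop being true as the error probability $x$ decreases. A tree-free interval has to allow for every tree whose probability is much larger than $x$. Such trees may contain large young clades, whose members all inherit one displacement from $\theta$. We determine the order of the shortest length, jointly in $n$ and $x$, for three classes of intervals: those of the form used in \cite{BS}, all tree-free intervals, and intervals that use the tree. As in \cite{BS}, we take $\alpha$ as known. For $\alpha\le1$ the worst case is a young clade containing all the species, and nothing improves on the rate of the sample mean. For $\alpha>1$ smaller clades do more harm. Part of their effect can be removed, part can be detected, and part is unavoidable. The three classes then have three different rates.

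Section \ref{Smain} describes the model and states the results. Section \ref{Sclade} bounds the clade sizes of the Yule tree. Section \ref{Supper} contains the upper bounds and Section \ref{Slower} the lower bounds. They are combined in Section \ref{Sproof}. Appendix \ref{app} gives an estimate for sorted samples.

Our main result, Theorem \ref{T1}, is related to three other lines of work. Asking for which $x$ one can attain the Gaussian error $\sqrt{\ln(1/x)/n}$ is the theme of sub-Gaussian mean estimation for independent data \cite{Catoni,DLLO}. Deviation inequalities for averages of bifurcating Markov chains, on binary and Galton--Watson trees, are proved in \cite{BDG,Bitseki}. They concern given statistics, whereas our lower bounds hold for all procedures. Finally, for $\alpha>1$ our sample behaves on rare events like a normal sample with mean-shift contamination. We borrow from the literature on that model for independent data \cite{CaiJin,KG,WCG} the use of the empirical characteristic function, and of moment matching for lower bounds. Intervals that adapt to the amount of contamination are constructed in \cite{WCG}. Here the contamination has to be derived from the tree, and the lower bound has to compare two dependent samples whose likelihoods are mixtures over all trees.

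\section{The model and main results}\label{Smain}

We use the model of \cite{BS}. The Yule $n$-tree has $k$ lineages during a period $T_k$, $k=1,\ldots,n$, where the $T_k$ are independent exponential variables with rates $k$. Between two periods a uniformly chosen lineage splits. The height of the tree is $U_n=T_1+\ldots+T_n$. The trait starts from $X_0$ and follows
\[
\ud X(t)=-\alpha(X(t)-\theta)\ud t+\sigma\,\ud B(t),
\]
with independent noise on different branches. The sample $X_1,\ldots,X_n$ consists of the tip values in uniformly random order. Its mean and variance are $\overline X_n$ and $S_n^2$.

Put $s=\sigma/\sqrt{2\alpha}$ and $\delta=(X_0-\theta)/s$, and denote the law of the model by $\PP^\delta_{\theta,s}$. Throughout, $\alpha>0$ and $\delta\in\mathbb R$ are fixed. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\alpha,\delta)$ unless stated otherwise.

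\begin{definition}
A random interval $I$ has error at most $x$ if $\PP^\delta_{\theta,s}(\theta\notin I)\le x$ for all $\theta\in\mathbb R$ and $s>0$. Consider the infimum, over such intervals, of the median of the length $|I|$ under $\PP^\delta_{0,1}$. We denote it by
\begin{enumerate}
\item $\ell_{\rm mean}$, when $I=(\overline X_n+a_1S_n,\ \overline X_n+a_2S_n)$ with nonrandom $a_1,a_2$;
\item $\ell_{\rm free}$, when $I$ is any function of the sample;
\item $\ell_{\rm tree}$, when $I$ may also depend on the labelled tree, with its branch lengths, from the first split onward.
\end{enumerate}
\end{definition}

The choice $(\theta,s)=(0,1)$ is immaterial. After an affine change of the data our lower bounds apply to $|I|/s$ at each parameter value, and our upper bounds are attained by equivariant intervals. Write
\[
L=\ln\frac1x,\qquad \eta=\sqrt{Lv_n},\qquad \xi=\sqrt L\Big(\frac Ln\Big)^{\alpha},\qquad
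v_n=\begin{cases}n^{-1},&\alpha>1/2,\\ n^{-1}\ln n,&\alpha=1/2,\\ n^{-2\alpha},&\alpha<1/2.\end{cases}
\]
Here $\eta$ is the length that a normal approximation to $\overline X_n$ would suggest.

\begin{theorem}\label{T1}
There are $L_0,\xi_0>0$, depending on $(\alpha,\delta)$, such that the following holds for all $n$ and $x$ with $L\ge L_0$ and $\xi\le\xi_0$.

(i) For every $\alpha>0$ we have $\ell_{\rm tree}\asymp\eta$.

(ii) If $\alpha\le1$, then $\ell_{\rm mean}\asymp\ell_{\rm free}\asymp\eta+\xi$.

(iii) If $\alpha>1$, then
\[
\ell_{\rm mean}\asymp\eta+\xi^{1/(2\alpha-1)},\qquad
\ell_{\rm free}\asymp\eta+\xi+\big(\xi^3\eta^{\alpha-1}\big)^{1/(4\alpha-1)}.
\]
\end{theorem}

The lengths increase with $L$. Hence, for every $\alpha>0$, we have $\ell_{\rm free}\to0$ if and only if $L=o(n^{2\alpha/(2\alpha+1)})$. For an independent normal sample the corresponding condition is $L=o(n)$. For $\alpha<1/2$, not knowing the tree costs a factor $L^\alpha$. For $\alpha>1/2$ put
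\[
\beta=\min\Big(1-\frac1{2\alpha},\ \frac12\Big),\qquad \beta^*=\min\Big(1-\frac1{2\alpha},\ \frac\alpha{\alpha+1}\Big).
\]
In the range of the theorem, $\ell_{\rm mean}=O(\sqrt{L/n})$ exactly when $L=O(n^\beta)$, and $\ell_{\rm free}=O(\sqrt{L/n})$ exactly when $L=O(n^{\beta^*})$. The two exponents differ if and only if $\alpha>1$. For example, $\alpha=2$ and $L=n^{2/3}$ give $\ell_{\rm mean}\asymp n^{-1/9}$ and $\ell_{\rm free}\asymp n^{-1/6}$.

The exponent $\beta$ also marks the limit of validity of the explicit formula of \cite{BS}. Let $z_q$ be the standard normal $q$-quantile.

\begin{theorem}\label{T2}
Let $\alpha>1/2$, and let $e_n$ be the probability that
\[
\overline X_n\pm z_{1-x/2}\,K_\alpha S_n/\sqrt n,\qquad K_\alpha^2=\frac{2\alpha+1}{2\alpha-1},
\]
misses $\theta$. Suppose that $n\to\infty$, $L\to\infty$ and $\xi\to0$. If $L/n^\beta\to0$, then $e_n\le x^{1-o(1)}$. If $L/n^\beta\to\infty$, then $e_n=x^{o(1)}$.
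\end{theorem}

For $\alpha>1$ and $L\ge\sqrt n$, the rate of $\ell_{\rm free}$ is attained as follows. Put
\[
\Phi(t)=\frac1n\sum_{k=1}^ne^{itX_k},\quad \hat t=\inf\{t>0:|\Phi(t)|=\tfrac12\},\quad
\hat\kappa=\big(|\Phi(2\hat t)|^2-|\Phi(\hat t)|^8\big)_+ .
\]
Take the branch of $\arg\Phi$ that is continuous on $[0,\hat t]$ and vanishes at $0$. The interval is
\begin{equation}\label{new}
\frac{\arg\Phi(\hat t)}{\hat t}\ \pm\ \frac C{\hat t}\Big(\eta+\xi+\big(\xi^3(\hat\kappa+\eta)^{\alpha-1}\big)^{1/(4\alpha-1)}\Big),
\end{equation}
with a large enough constant $C$, or the whole line if $\hat t=\infty$. The statistic $\hat\kappa$ is a bounded substitute for the excess kurtosis. It widens the interval when the sample shows signs of a displaced clade.

\begin{remark}
The theorem also has a meaning at the $95\%$ level. Let $D$ denote relative entropy, and recall that for every event $B$
\begin{equation}\label{ent}
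Q(B)\ln\frac1{P(B)}\le D(Q\|P)+\ln2 .
\end{equation}
An interval with error at most $e^{-20(K+1)}$ therefore has coverage $95\%$ under every law $Q$ with $D(Q\|\PP^\delta_{\theta,s})\le K$. Conversely, this property forces the error to be at most $e^{-K}$, as one sees by conditioning on a miss. So Theorem \ref{T1} with $L\asymp K$ gives the price, in length under the model, of tolerating a misspecification of size $K$. We do not determine the best constants at a fixed level.
\end{remark}

\section{Clade sizes in the Yule $n$-tree}\label{Sclade}

From now on $L\ge L_0$ and $\xi\le\xi_0\le1$, with $L_0$ large and $\xi_0$ small. In particular $n$ is large, $L\le n^{2\alpha/(2\alpha+1)}$, and $\eta$ is small. We write w.h.p.\ for ``outside an event of probability at most $Ce^{-L}$''.

Let $\PP_{\theta,s}$ be the stationary version of the model, in which $X_0$ is drawn from $N(\theta,s^2)$. The first lemma allows us to work with it.

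\begin{lemma}\label{root}
Let $B$ be an event determined by the sample and the tree from the first split onward. Then $\PP^\delta_{\theta,s}(B)^2\le C\,\PP_{\theta,s}(B)$ and $\PP_{\theta,s}(B)^2\le C\,\PP^\delta_{\theta,s}(B)$.
\end{lemma}
\begin{proof}
For such events the models differ only in the law of the normalized trait value at the first split. In the stationary model it has the standard normal density $\varphi$. In the other it has density $g=\E\varphi_{m,v}$, where $\varphi_{m,v}$ is normal with mean $m=\delta e^{-\alpha T_1}$ and variance $v=1-e^{-2\alpha T_1}$. By Jensen's inequality
\[
\int\frac{g^2}\varphi\le\E\frac{e^{m^2/(2-v)}}{\sqrt{v(2-v)}}<\infty,\qquad
\int\frac{\varphi^2}g\le\frac1{\PP(v\ge3/4)}\sup_{\substack{|m|\le|\delta|\\ 3/4\le v\le1}}\int\frac{\varphi^2}{\varphi_{m,v}}<\infty .
\]
Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

Unless another law is indicated we work under $\PP=\PP_{0,1}$, and denote the tip values by $Y=(Y_1,\ldots,Y_n)$.

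We use the point process description of the tree \cite{Gernhard}, closed into a cycle. Place the tips on a cycle in uniformly random order, and number them along it. Give the edge between $i$ and $i+1$ a mark $\omega_i$, the marks being independent and uniform on $(0,1)$. For $u\in(0,1)$ delete the edges with $\omega_i\le u$. The components are the \emph{clades at level $u$}, and $\mathcal C_u$ is the set of them. They represent the lineages alive at time $-\ln u$ before the present. Indeed, the spacings of the variables $-\ln\omega_i$ are distributed as $T_n,\ldots,T_1$. Also, given the earlier mergers the cyclic order of the clades is uniform, so each merger joins a uniformly chosen pair.

Two tips that separated a time $\tau$ ago have correlation $e^{-2\alpha\tau}$. Thus, given the tree, $Y$ is centered normal with covariance
\begin{equation}\label{Sigma}
\Sigma=\int_0^1\sum_{M\in\mathcal C_u}\one_M\one_M^\top\ \ud u^{2\alpha}\ \succeq\ \operatorname{diag}(d_i),\qquad d_i=1-\max(\omega_{i-1},\omega_i)^{2\alpha}.
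\end{equation}
The conditional variance of $\overline Y_n$ is $V=n^{-2}\sum_{i,k}\Sigma_{ik}$. By \cite[Lemma 3.4]{BS}, $\E V\asymp v_n$, and $n\E V\to K_\alpha^2$ when $\alpha>1/2$.

Put $J=\lfloor\log_2(n/L)\rfloor$, $u_j=2^{-j}$ and $k_j=\lceil2nu_j\rceil$.

\begin{lemma}\label{blocks}
Jointly with the tree one can define independent standard exponential variables $\zeta_{ji}$, and partitions $\mathcal B_1,\ldots,\mathcal B_J$ of the tips into blocks, with the following properties. Every clade at a level $u\ge u_j$ lies within one block of $\mathcal B_j$. W.h.p., for all $j\le J$, the blocks of $\mathcal B_j$ have distinct indices $i\le k_j$, and the block with index $i$ has at most $4(1+\zeta_{ji})/u_j$ tips.
\end{lemma}
\begin{proof}
Attach to edge $i$ a unit rate Poisson process with first point $\pi_i$, and set $\omega_i=1-e^{-\pi_i}\le\pi_i$. If this process has a point in the window $(u_j/2,u_j]$, then edge $i$ is deleted at all levels $u\ge u_j$.

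For a given $j$, lay the windows of the edges $1,\ldots,n-1$ end to end, and continue with an independent Poisson process. Let $\zeta_{j1},\zeta_{j2},\ldots$ be the gap lengths of the resulting process on the half-line. Windows for different $j$ are disjoint, so all the $\zeta_{ji}$ are independent. Put tip $k$ at the point $(k-1)u_j/2$ and group the tips by the gap they fall in. Merge the first and last groups, keeping the index of the longer gap. These are the blocks.

An edge that is present at level $u_j$ has both ends in one block. A gap of length $\zeta$ holds at most $1+2\zeta/u_j$ tips, which gives the bound on the sizes. A Poisson variable with mean at most $nu_j/2$ reaches $2nu_j$ with probability at most $e^{-nu_j}$. Finally, $\sum_{j\le J}e^{-nu_j}\le2e^{-L}$.
\end{proof}

\begin{lemma}\label{Vlem}
W.h.p.\ $\sqrt V\lesssim\sqrt{v_n}+(L/n)^{\min(\alpha,1)}$.
\end{lemma}
\begin{proof}
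Split the integral \eqref{Sigma} at the points $u_j$. By Lemma \ref{blocks}, w.h.p.
\begin{equation}\label{F}
V\lesssim u_J^{2\alpha}+n^{-2}F^2,\qquad F^2=\sum_{j\le J}u_j^{2\alpha-2}\sum_{i\le k_j}(1+\zeta_{ji})^2 .
\end{equation}
We have $\E F^2\lesssim n\sum_{j\le J}u_j^{2\alpha-1}\lesssim n^2v_n$. As a function of $(\zeta_{ji})$, $F$ has Euclidean Lipschitz constant $\max_ju_j^{\alpha-1}\le(L/n)^{\min(\alpha,1)-1}$. A $1$-Lipschitz function of independent standard exponentials exceeds its mean by $CL$ with probability at most $e^{-L}$, for $L\ge1$ \cite{BL}. The claim follows.
\end{proof}

\section{Construction of short intervals}\label{Supper}

Let $Z$ be a normal vector whose $n^2$ covariances are nonnegative and have average $V_Z$. If $|g_i'|\le t$, then $G=n^{-1}\sum g_i(Z_i)$ is a $t\sqrt{V_Z}$-Lipschitz function of a standard normal vector. Gaussian concentration gives
\begin{equation}\label{gc}
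\PP\big(|G-\E G|>t\sqrt{2LV_Z}\big)\le2e^{-L}.
\end{equation}
We bound the sample variance from below by means of
\begin{equation}\label{Slow}
|\Phi(t)|^2=n^{-2}\sum_{i,k}\cos\big(t(Y_i-Y_k)\big)\ge1-t^2S_n^2 .
\end{equation}

\begin{lemma}\label{mean1}
If $\alpha\le1$ or $L\le\sqrt n$, then w.h.p.\ $|\overline Y_n|\lesssim(\eta+\xi)S_n$.
\end{lemma}
\begin{proof}
In both cases Lemma \ref{Vlem} gives $\sqrt{LV}\lesssim\eta+\xi$ w.h.p. Apply \eqref{gc} conditionally on the tree. W.h.p.\ $|\overline Y_n|\lesssim\eta+\xi$ and $|\Phi(1)|\le e^{-1/2}+C(\eta+\xi)\le0.7$. Then $S_n\ge1/2$ by \eqref{Slow}.
\end{proof}

In the rest of this section $\alpha>1$ and $L\ge\sqrt n$, so that $\eta=\sqrt{L/n}$. We write $\langle\cdot\rangle$ for the average over the tips. The next lemma says that the sample looks like a normal location mixture whose mixing law has a small polynomial tail.

\begin{lemma}\label{dec}
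There is a decomposition $Y=A+Z$ such that, with $\psi(t)=\langle e^{itA}\rangle$, w.h.p.
\begin{gather}
\langle1_{\{|A|>a\}}\rangle\lesssim(\xi/a)^{1/\alpha}\quad\text{for all }a>0,\label{weak}\\
|\langle Z\rangle|\lesssim\eta,\qquad\langle Z^2\rangle\lesssim1,\qquad\sup_{0\le t\le3}|\Phi(t)-e^{-t^2/2}\psi(t)|\lesssim\eta .\label{cf}
\end{gather}
\end{lemma}
\begin{proof}
Put $b=2\ln n$. Call a block large if its variable $\zeta_{ji}$ exceeds $b$, and let $G_j$ be the union of the large blocks of $\mathcal B_j$. For a standard exponential $\zeta$,
\[
\E\exp\big(\tfrac12\zeta1_{\{\zeta>b\}}\big)\le1+\frac2n,\qquad
\E\exp\big(\tfrac1{2b}\zeta^21_{\{\zeta\le b\}}\big)\le1+\frac{\E\zeta^2e^{\zeta/2}}{2b}=1+\frac8b .
\]
By Markov's inequality and a union bound, w.h.p.\ for all $j\le J$
\begin{equation}\label{large}
|G_j|\lesssim L/u_j,\qquad\sum_{i\le k_j}(1+\zeta_{ji})^21_{\{\zeta_{ji}\le b\}}\lesssim nu_j+L\ln n .
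\end{equation}
Condition on a tree and blocks for which \eqref{large} and the conclusion of Lemma \ref{blocks} hold.

Write $Y=Y^{(1)}+\ldots+Y^{(J+1)}$ with independent normal summands. For $j\le J$ the vector $Y^{(j)}$ corresponds to the levels $[u_j,2u_j)$ in \eqref{Sigma}, and $Y^{(J+1)}$ corresponds to $(0,u_J)$. Define
\[
Z_k=\sum_{j\le J}Y_k^{(j)}1_{\{k\notin G_j\}},\qquad A=Y-Z .
\]
The restrictions of $Y^{(j)}$ to different blocks of $\mathcal B_j$ are independent. Hence $A$ and $Z$ are independent.

Since $L\ge\sqrt n$, w.h.p.\ $|Y_k^{(j)}|\lesssim\sqrt L\,u_j^\alpha$ for all $j,k$. Then, for $0\le l\le J$, every tip outside $G_1\cup\ldots\cup G_l$ has $|A_k|\le C_1\sqrt L\,u_l^\alpha$. This union contains a fraction $\lesssim L/(nu_l)$ of the tips, and it is empty for $l=0$. Taking the smallest $l$ with $C_1\sqrt L\,u_l^\alpha\le a$ gives \eqref{weak}. If there is no such $l\le J$, then $a\lesssim\xi$ and \eqref{weak} is trivial.

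The covariances of $Z$ are nonnegative. By \eqref{large} and $\alpha>1$,
\begin{gather*}
n^2V_Z\lesssim\sum_ju_j^{2\alpha-2}(nu_j+L\ln n)\lesssim n,\\
\langle1-\Var Z\rangle\lesssim u_J^{2\alpha}+\sum_ju_j^{2\alpha}\frac L{nu_j}\lesssim\frac Ln .
\end{gather*}
So \eqref{gc} bounds $\langle Z\rangle$. Each row of the covariance matrix of $Z$ has sum $\lesssim\sum_ju_j^{2\alpha-1}\ln n\lesssim\ln n$, and this bounds its operator norm. By Gaussian concentration, w.h.p.\ the Euclidean norm satisfies $|Z|\le\sqrt n+C\sqrt{L\ln n}\lesssim\sqrt n$.

Finally, $\E[\Phi(t)\mid A]=e^{-t^2/2}\psi(t)+O(L/n)$ on $[0,3]$. Apply \eqref{gc} given $A$, with $2L$ in place of $L$, to the real and imaginary parts of $\Phi$ on a grid of mesh $1/n$. W.h.p.\ the derivatives of $\Phi$ and $\psi$ are $O(\sqrt L)$, so the estimate extends to all of $[0,3]$.
\end{proof}

Integrating \eqref{weak} gives $|\psi(t)-1|\le\langle\min(2,3|A|)\rangle\lesssim\xi^{1/\alpha}$ for $t\le3$. Hence w.h.p.
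\begin{equation}\label{crude}
\sup_{0\le t\le3}|\Phi(t)-e^{-t^2/2}|\lesssim\eta+\xi^{1/\alpha}.
\end{equation}
We also need an interpolation inequality. Suppose that $R\ge0$ satisfies the tail bound \eqref{weak}, and let $1\le r<p$. Then $\langle R^r\rangle\lesssim\xi^{1/\alpha}a^{r-1/\alpha}+a^{r-p}\langle R^p\rangle$ for every $a>0$. Optimizing over $a$,
\begin{equation}\label{interp}
\langle R^r\rangle\lesssim\big(\xi^{p-r}\langle R^p\rangle^{r\alpha-1}\big)^{1/(p\alpha-1)}.
\end{equation}

\begin{lemma}\label{mean2}
If $\alpha>1$ and $L\ge\sqrt n$, then w.h.p.\ $|\overline Y_n|\lesssim(\eta+\xi^{1/(2\alpha-1)})S_n$.
\end{lemma}
\begin{proof}
Work on the event of Lemma \ref{dec}. By \eqref{crude} and \eqref{Slow}, $S_n\ge1/2$. The empirical standard deviation of $A$ is at most $S_n+\langle Z^2\rangle^{1/2}\lesssim S_n$, and its median is $O(\xi)$ by \eqref{weak}. Thus $\langle A^2\rangle\lesssim S_n^2$. Now \eqref{interp} with $(r,p)=(1,2)$ gives
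\[
\langle|A|\rangle\lesssim\xi^{1/(2\alpha-1)}S_n^{(2\alpha-2)/(2\alpha-1)}\lesssim\xi^{1/(2\alpha-1)}S_n .
\]
It remains to add the bound on $\langle Z\rangle$.
\end{proof}

\begin{lemma}\label{freeup}
If $\alpha>1$ and $L\ge\sqrt n$, then w.h.p.\ the interval \eqref{new} contains $0$. With probability at least $1-Ce^{-\sqrt n}$ its length is $\lesssim\eta+\xi+(\xi^3\eta^{\alpha-1})^{1/(4\alpha-1)}$.
\end{lemma}
\begin{proof}
Work on the event of Lemma \ref{dec}. By \eqref{crude}, $1\le\hat t\le3/2$ and $\operatorname{Re}\Phi>0$ on $[0,\hat t]$. So \eqref{cf} gives
\begin{equation}\label{arg}
|\arg\Phi(\hat t)|\lesssim\eta+\langle|e^{i\hat tA}-1|\rangle .
\end{equation}
Let $R=|e^{i\hat tA}-e^{i\hat tA'}|$, where $A,A'$ are the values at two independently chosen tips, and let $\langle\cdot\rangle$ average over both. Then $R$ satisfies the tail bound \eqref{weak}. With $Q=\langle R^4\rangle$,
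\[
|\psi(\hat t)|^2=1-\tfrac12\langle R^2\rangle,\qquad|\psi(2\hat t)|^2=1-2\langle R^2\rangle+\tfrac12Q .
\]
Since $(1-y)^4\le1-4y+6y^2$ on $[0,1]$, it follows from \eqref{cf} that
\[
Q-3\langle R^2\rangle^2\le2\big(|\psi(2\hat t)|^2-|\psi(\hat t)|^8\big)\le C(\hat\kappa+\eta).
\]
By \eqref{interp} with $(r,p)=(2,4)$, we have $\langle R^2\rangle^2\lesssim Q\,(\xi^4/Q)^{1/(4\alpha-1)}$. Hence either $Q\lesssim\xi^4$ or $3\langle R^2\rangle^2\le Q/2$. In both cases $Q\lesssim\hat\kappa+\eta+\xi^4$. Now \eqref{interp} with $(r,p)=(1,4)$ yields
\[
\langle R\rangle\lesssim\xi+\big(\xi^3(\hat\kappa+\eta)^{\alpha-1}\big)^{1/(4\alpha-1)}.
\]
At least half of the tips have $|A'|\lesssim\xi$, so $\langle|e^{i\hat tA}-1|\rangle\le2\langle R\rangle+C\xi$. Together with \eqref{arg} this proves coverage.

For the length, apply \eqref{crude} with $\sqrt n$ in place of $L$. Its right side is then $O(n^{-1/4})$. With probability at least $1-Ce^{-\sqrt n}$ we get $\hat t\in[1,3/2]$ and $\hat\kappa\lesssim n^{-1/4}\le\eta$.
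\end{proof}

\section{Imitating a shifted optimum}\label{Slower}

We now show that a sample which is typical for one optimum can arise under another with probability at least $e^{-CL}$. Differential entropy is denoted by $h$. We allow random vectors as arguments of $D$ and $h$.

\begin{lemma}\label{low1}
For the joint laws of the tree and the sample, $D(\PP_{0,1}\|\PP_{\eta,1})\lesssim L$.
\end{lemma}
\begin{proof}
The relative entropy equals $\frac12\eta^2\E[\one^\top\Sigma^{-1}\one]$. We use a cutset bound, in the spirit of \cite{AHR}. If the coordinates of a vector $b$ sum to one, then $b^\top\Sigma b\ge\int|\mathcal C_u|^{-1}\ud u^{2\alpha}$, by \eqref{Sigma} and the Cauchy--Schwarz inequality. The minimum of $b^\top\Sigma b$ over such $b$ is $1/\one^\top\Sigma^{-1}\one$. The harmonic mean is concave and $\E|\mathcal C_u|\le1+nu$, so
\[
\E[\one^\top\Sigma^{-1}\one]\le\Big(\int_0^1\frac{\ud u^{2\alpha}}{1+nu}\Big)^{-1}\lesssim\frac1{v_n}.\qedhere
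\]
\end{proof}

In the second construction the trait is displaced along the stem, and the first $L$ splits happen within a bounded time.

\begin{lemma}\label{low2}
For the laws of the sample alone, $D(\PP_{0,1}\|\PP_{-\xi,1})\lesssim L$.
\end{lemma}
\begin{proof}
Let $k=\lceil L\rceil$. Let $W$ be the vector of the $k$ trait values at the end of the period $T_k$, in random order, and let $p_k$ be its density. This is the stationary sample on a Yule $k$-tree. With probability $3^{-k}$ all marks of that tree lie in $[1/3,2/3]$. Then its covariance matrix is $\succeq c(\mathrm{Id}+\one\one^\top)$, and has determinant at most one. Hence for every $z\in\mathbb R$
\[
-\ln p_k(W+z\one)\le C(k+|W|^2+z^2).
\]
Conditioning on the tree and using \eqref{Sigma}, we also have $h(W)\ge\frac12\sum_i\E\ln d_i\ge-Ck$. Therefore $D(W+z\one\|W)\lesssim k+z^2$.

Condition on $T_{k+1},\ldots,T_n$, which are independent of $W$, and choose $z=\xi e^{\alpha(U_n-U_k)}$. Adding $z$ to every coordinate of $W$ adds exactly $\xi$ to all $n$ tip values. By data processing and convexity,
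\[
D(\PP_{\xi,1}\|\PP_{0,1})\lesssim k+\xi^2\prod_{i=k+1}^n\frac i{i-2\alpha}\lesssim k+\xi^2(n/k)^{2\alpha}\lesssim L .
\]
A translation gives the claim.
\end{proof}

In the rest of this section $\alpha>1$ and $L\ge\sqrt n$. The remaining bounds use trees with two large young clades.

\begin{lemma}\label{trees}
Let $m\le n/100$ be an integer and let $w\le1/4$ satisfy $L\le mw\le2L$. With probability at least $e^{-CL}$ the tree has the following properties.

(a) $M_1=\{1,\ldots,8m\}$ and $M_2=\{8m+1,\ldots,9m\}$ are clades at all levels in $[w/2,w]$. Consequently $\one_{M_l}^\top\Sigma^{-1}\one_{M_l}\lesssim w^{-2\alpha}$ for $l=1,2$.

(b) $\min d_i\ge L/n$ and $\sum1/d_i\lesssim n\ln n$. At least $n/10$ tips outside $M_1\cup M_2$ have $d_i\ge1/2$.

(c) $n^2V\lesssim n+L^2w^{2\alpha-2}$.
\end{lemma}
\begin{proof}
Require that the three edges bounding $M_1$ and $M_2$ have marks at most $w/2$, that the edges inside $M_1$ and inside $M_2$ have marks above $w$, and that all marks are at most $1-L/n$. As $L/n\le w$, this has probability at least
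\[
(w/2)^3(1-2w)^{9m}(1-L/n)^n\ge e^{-CL}.
\]
It implies $\min d_i\ge L/n$. It also implies (a), because $\Sigma\succeq cw^{2\alpha}\one_{M_l}\one_{M_l}^\top$.

Condition on this event. The marks remain independent and uniform on intervals, and $\E[1/d_i]\lesssim\ln n$. There are at least $0.45n$ tips outside $M_1\cup M_2$ with disjoint pairs of adjacent edges. Each of them has both marks at most $1/2$, and hence $d_i\ge1/2$, with probability at least $1/4$.

At a level $u>2w$ every edge is deleted with probability at least $u/2$, so $\E\sum_{M\in\mathcal C_u}|M|^2\le4n/u$. For $u\le2w$, contract $M_1\cup M_2$ to one vertex. Every remaining edge is deleted with probability at least $u$, so $\E\sum_{M\in\mathcal C_u}|M|^2\le4n/u+2(9m)^2$. Thus $n^2\E V\lesssim n+m^2w^{2\alpha}$. By Markov's inequality and the law of large numbers, (b) and (c) hold with conditional probability at least $1/2$.
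\end{proof}

\begin{lemma}\label{low3}
Let $\alpha>1$ and $\rho=\xi^{1/(2\alpha-1)}\ge2\eta$. Then each of the events $\overline Y_n/S_n\ge\rho/5$ and $\overline Y_n/S_n\le-\rho/5$ has probability at least $e^{-CL}$.
\end{lemma}
\begin{proof}
The assumption implies $L\ge\sqrt n$. Fix a tree from Lemma \ref{trees} with $m=\lceil n\rho^2\rceil$ and $w=\eta^2/\rho^2$. Note that $\sqrt L\,w^\alpha=1/\rho$. By (a), adding $1/\rho$ to the values in $M_2$ has relative entropy $\lesssim L$. After this shift $\overline Y_n\ge\rho$ with probability at least $1/2$, and $\E S_n^2\le6$. So $\overline Y_n/S_n\ge\rho/5$ with probability at least $1/4$. Apply \eqref{ent} and integrate over the trees. The second event is symmetric to the first.
\end{proof}

One shifted clade misleads the sample mean, but it can be detected from the skewness. To mislead every procedure we shift two clades in opposite directions.

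\begin{lemma}\label{mix}
For each $p\ge2$ there are $f_p,C_p>0$ with the following property. If $0<f\le f_p$ and $0<a\le1$, then for some $\lambda\in(1,2)$ the density
\[
q=(1-9f)\varphi+8f\varphi(\cdot-a)+f\varphi(\cdot+\lambda a)
\]
and the normal density $\gamma$ with the same mean and variance satisfy $\|(\gamma-q)/\varphi\|_{L^p(\varphi)}\le C_pfa^4$. The mean lies in $[6fa,7fa]$ and the variance in $[1,2]$.
\end{lemma}
\begin{proof}
The third central moment of the three-point mixing law is $fa^3$ times
\[
8-\lambda^3-3f(8-\lambda)(8+\lambda^2)+2f^2(8-\lambda)^3 .
\]
For $f\le1/100$ this is positive at $\lambda=1$ and negative at $\lambda=2$. Let $\lambda$ be a root. The density $\gamma$ is also a location mixture of $\varphi$. Its mixing law is normal, with mean $(8-\lambda)fa$ and variance at most $12fa^2$.

Let $\Delta_k$ be the difference between the $k$th moments of the two mixing laws. Then $\Delta_k=0$ for $k\le3$, and $|\Delta_k|\le9f(2a)^k+(C\sqrt f\,a)^k\sqrt{k!}$. In terms of Hermite polynomials, $(\gamma-q)/\varphi=\sum_{k\ge4}\Delta_k\mathrm{He}_k/k!$. Hypercontractivity gives $\|\mathrm{He}_k\|_{L^p(\varphi)}\le p^{k/2}\sqrt{k!}$ \cite{Janson}. If $C\sqrt{pf}\le1/2$, summing over $k$ gives the claim.
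\end{proof}

\begin{lemma}\label{low4}
Let $\alpha>1$, $\xi\ge\eta^\alpha$ and $\xi^4\le c_0\eta$, where $c_0$ is a small constant. There is a pair $(\theta,s)$ with $|\theta|\asymp(\xi^3\eta^{\alpha-1})^{1/(4\alpha-1)}$ such that, for every event $B$ determined by the sample,
\[
\PP_{0,1}(B)\ge\epsilon\quad\text{implies}\quad\PP_{\theta,s}(B)\ge e^{-CL/\epsilon}.
\]
Here $\epsilon\in(0,1)$ is fixed, and $L_0$ may depend on it.
\end{lemma}
\begin{proof}
The assumption $\xi\ge\eta^\alpha$ means that $L\ge n^{\alpha/(\alpha+1)}$, and this exponent exceeds $1/2$. Put
\[
f_*=(\xi^4/\eta)^{1/(4\alpha-1)},\qquad a=(\eta^\alpha/\xi)^{1/(4\alpha-1)}\le1,\qquad w=(a/\sqrt L)^{1/\alpha}.
\]
Then $f_*a^4=\eta$, $nf_*w=L$ and $f_*a=(\xi^3\eta^{\alpha-1})^{1/(4\alpha-1)}$. Let $m=\lceil nf_*\rceil$ and $f=m/n$. Since $\eta\le n^{-1/(4\alpha+2)}$, we can fix $p=p(\alpha)$ with $\eta^{p/2}\le n^{-10}$. For small $c_0$, Lemmas \ref{trees} and \ref{mix} apply. Let $y\asymp f_*a$ and $s_1^2$ be the mean and variance of $\gamma$. By an affine change of the data it suffices to show that $\PP_{y,s_1}(B)\ge\epsilon$ implies $\PP_{0,1}(B)\ge e^{-CL/\epsilon}$.

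\medskip\noindent(i) \emph{Two trees.}
With probability tending to one, a Yule tree has $V\le n^{-1}\ln n$ and $\sum1/d_i\le n\ln^2n$. Both follow from Markov's inequality, the second after discarding the event that some mark exceeds $1-n^{-2}$. So we can fix such a tree $\mathcal T'$ with $\PP_{y,s_1}(B\mid\mathcal T')\ge\epsilon/2$. Let $\Sigma'$ be its covariance matrix, $Z'\sim N(0,\Sigma')$ and $Y'=y\one+s_1Z'$.

Fix also any tree $\mathcal T$ from Lemma \ref{trees}, and let $Y\sim N(0,\Sigma)$ be its tip values, independent of $Y'$. Write $\Sym$ for an independent uniform permutation of the coordinates. We shall prove that
\begin{equation}\label{goal}
D(\Sym Y'\|\Sym Y)\lesssim L .
\end{equation}
Then \eqref{ent} gives $\PP_{0,1}(B\mid\mathcal T)\ge e^{-CL/\epsilon}$, and integration over $\mathcal T$ finishes the proof.

\medskip\noindent(ii) \emph{Matching the average marginal.}
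Let $r=(\gamma-q)/\varphi$, so that $\int r\varphi=0$ and $\|r\|_{L^p(\varphi)}\lesssim\eta$. Clip $r$ to $[-1/50,1/50]$ and subtract the mean under $\varphi$. The result $\tilde r$ satisfies
\[
|\tilde r|\le1/25,\qquad\|\tilde r\|_{L^2(\varphi)}\lesssim\eta,\qquad\|r-\tilde r\|_{L^2(\varphi)}\le C\eta^{p/2}\le n^{-9}.
\]
Choose a set $\Lambda$ of $\lfloor n/10\rfloor$ tips outside $M_1\cup M_2$ with $d_i\ge1/2$. The function $\nu=(1+n\tilde r/|\Lambda|)\varphi$ is a continuous probability density between $\varphi/2$ and $3\varphi/2$, and $D(\nu\|\varphi)\lesssim\eta^2$. Let $t\mapsto t+g(t)$ be the increasing map that carries $\varphi$ to $\nu$. The function $g$ is bounded and $C^1$, with $g'>-1$. Define $\tilde Y=Y+H$, where
\[
H_i=a1_{\{i\in M_1\}}-\lambda a1_{\{i\in M_2\}}+g(Y_i)1_{\{i\in\Lambda\}}.
\]
Every $Y_i$ is standard normal. So the average of the marginal densities of $\tilde Y$ is
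\begin{equation}\label{marg}
q+\tilde r\varphi=\gamma+(\tilde r-r)\varphi .
\end{equation}
A change of variables and Gaussian integration by parts, as in \cite{Talagrand}, give
\begin{align*}
D(\nu\|\varphi)&=\tfrac12\int g^2\varphi+\int\big(g'-\ln(1+g')\big)\varphi,\\
D(\tilde Y\|Y)&=\tfrac12\E H^\top\Sigma^{-1}H+|\Lambda|\int\big(g'-\ln(1+g')\big)\varphi .
\end{align*}
Both terms in the first line are nonnegative, hence $O(\eta^2)$. Using Lemma \ref{trees}(a) on $M_1,M_2$ and \eqref{Sigma} on $\Lambda$, we get
\begin{equation}\label{tilt}
\E H^\top\Sigma^{-1}H\lesssim a^2w^{-2\alpha}+n\eta^2=2L,\qquad D(\tilde Y\|Y)\lesssim L .
\end{equation}

\medskip\noindent(iii) \emph{Rearrangement.}
Let $Y^*$ consist of the values of $Y'$, assigned to the tips of $\mathcal T$ in the same rank order as $\tilde Y$. Then $\Sym Y^*$ and $\Sym Y'$ have the same law. By data processing, \eqref{goal} follows if $D(Y^*\|Y)\lesssim L$. With $\Delta=Y^*-\tilde Y$,
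\begin{equation}\label{split}
D(Y^*\|Y)=D(\tilde Y\|Y)+\E\Delta^\top\Sigma^{-1}\tilde Y+\tfrac12\E\Delta^\top\Sigma^{-1}\Delta+h(\tilde Y)-h(Y^*).
\end{equation}
The norm $|\Delta|$ is the distance between the sorted versions of $Y'$ and $\tilde Y$. Lemma \ref{sort} applies to both vectors with the density $\gamma$. For $\tilde Y$ this follows from \eqref{marg}, since the shifts are at most $2$ and $\nu\le3\varphi/2$. By Lemma \ref{trees}(c), $w\le L^{-1/(2\alpha)}$ and $L\ge n^{\alpha/(\alpha+1)}$,
\[
n\E|\Delta|^2\le n^{o(1)}\big(n+L^2w^{2\alpha-2}\big)\le L^2n^{-c}.
\]
By Lemma \ref{trees}(b), $\Sigma^{-1}\preceq(n/L)\mathrm{Id}$ and $\tr\Sigma^{-1}\lesssim n\ln n$. Hence \eqref{tilt} gives
\[
\E|\Sigma^{-1}\tilde Y|^2\le2\tr\Sigma^{-1}+\frac{2n}L\E H^\top\Sigma^{-1}H\lesssim n\ln n .
\]
The second and third terms of \eqref{split} are therefore at most
\[
C\big(n\ln n\cdot\E|\Delta|^2\big)^{1/2}+\frac nL\E|\Delta|^2\lesssim L .
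\]

\medskip\noindent(iv) \emph{The entropy difference.}
A vector without ties is determined by its sorted values and its ranking, and this correspondence preserves volume. The rankings of $Y^*$ and $\tilde Y$ coincide. For $Y^*$ the sorted values are independent of the ranking, so their entropies add. For $\tilde Y$ the sum of the two entropies is an upper bound. The entropy of a sorted vector is that of its symmetrization minus $\ln n!$. Thus
\[
h(\tilde Y)-h(Y^*)\le h(\Sym\tilde Y)-h(\Sym Y').
\]
Each coordinate of $\Sym\tilde Y$ has the density \eqref{marg}, whose variance is at most $s_1^2+Cn^{-9}$. The coordinates of $Z'$ are standard normal. Writing $N$ for a standard normal vector in $\mathbb R^n$, we obtain
\begin{align*}
h(\Sym\tilde Y)&\le\tfrac n2\ln(2\pi es_1^2)+1,\\
h(\Sym Y')&=\tfrac n2\ln(2\pi es_1^2)-D(\Sym Z'\|N).
\end{align*}
We bound the last term by the HWI inequality \cite{OV}, as is done for entropic chaos in \cite{HM}. It states that $D(\cdot\|N)\le\mathcal W_2(\cdot,N)\sqrt{\mathcal I}$, where $\mathcal W_2$ is the quadratic Wasserstein distance and $\mathcal I$ is the Fisher information relative to $N$. By convexity,
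\[
\mathcal I(\Sym Z')\le\mathcal I(Z')=\tr\Sigma'^{-1}-n\le n\ln^2n .
\]
Couple $\Sym Z'$ and $N$ by applying the same uniform permutation to their sorted versions. Lemma \ref{sort}, with the density $\varphi$, gives $\mathcal W_2(\Sym Z',N)\le n^{o(1)}$. Hence $h(\tilde Y)-h(Y^*)\le n^{1/2+o(1)}\le L$. All terms in \eqref{split} are now bounded, and \eqref{goal} follows.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{Sproof}

Every rate in Theorem \ref{T1} changes by a bounded factor when $L$ is multiplied by a constant. We may therefore apply the lemmas with a constant multiple of $L$, adjusting $L_0$ and $\xi_0$.

\medskip{\sc Proof of Theorem \ref{T1}, upper bounds.}
Apply Lemmas \ref{mean1}, \ref{mean2} and \ref{freeup} with $3L$ in place of $L$. By Lemma \ref{root} and equivariance, the resulting intervals have error at most $Ce^{-3L/2}\le x$. In the stationary model their lengths exceed a large multiple of the claimed rates with arbitrarily small probability. This follows from $\E S_n^2\le2$ and from Lemma \ref{freeup}. Lemma \ref{root} then bounds the medians under $\PP^\delta_{0,1}$. Since $\ell_{\rm free}\le\ell_{\rm mean}$, and $\xi\le\xi^{1/(2\alpha-1)}$ for $\alpha>1$, this covers (ii) and (iii).

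For (i), take the generalized least squares $t$-interval of the stationary model, with error $e^{-3L}$. As $L=o(n)$, the quantile of Student's law with $n-1$ degrees of freedom is $O(\sqrt L)$. The estimator of $s^2$ is unbiased, and $1/\one^\top\Sigma^{-1}\one\le V$, where $\E V\lesssim v_n$. Markov's inequality and Lemma \ref{root} give $\ell_{\rm tree}\lesssim\eta$.

\medskip{\sc Proof of Theorem \ref{T1}, lower bounds.}
Let $I$ have error at most $x$ and median length $\ell$, and put $B=\{0\in I,\ |I|\le\ell\}$. Then $\PP^\delta_{0,1}(B)\ge1/4$, so $\PP_{0,1}(B)\ge\epsilon$ for a constant $\epsilon>0$, by Lemma \ref{root}. If $|\theta|>\ell$, then $B$ implies $\theta\notin I$. Using Lemma \ref{root} again,
\begin{equation}\label{contra}
\PP_{\theta,s}(B)\le Ce^{-L/2}\qquad\text{whenever }|\theta|>\ell,\ s>0 .
\end{equation}
Apply the lemmas of Section \ref{Slower} with $c_1L$ in place of $L$, where $c_1$ is a small constant. Their lower bounds on probabilities then exceed $Ce^{-L/2}$. In the rest of this proof $\eta$ and $\xi$ refer to $c_1L$.

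Lemma \ref{low1}, \eqref{ent} and \eqref{contra} give $\ell\gtrsim\eta$ in all three classes. Lemma \ref{low2} gives $\ell\gtrsim\xi$ for tree-free intervals. This proves (i) and (ii).

Let $\alpha>1$. The term $(\xi^3\eta^{\alpha-1})^{1/(4\alpha-1)}$ is at most $\eta$ if $\xi<\eta^\alpha$, and it is $O(\xi)$ if $\xi^4>c_0\eta$. In the remaining case it is $O(\ell)$ for every tree-free interval, by Lemma \ref{low4} and \eqref{contra}.

Finally, let $I=(\overline X_n+a_1S_n,\overline X_n+a_2S_n)$ and $\rho=\xi^{1/(2\alpha-1)}$. We may assume that $\rho\ge2\eta$. Lemmas \ref{low3} and \ref{root} force $a_1\le-\rho/5$ and $a_2\ge\rho/5$. Since $S_n\to1$ in probability \cite[Section 6]{BS}, we get $\ell\gtrsim\rho$.\hfill$\Box$

\medskip{\sc Proof of Theorem \ref{T2}.}
Suppose first that $L/n^\beta\to\infty$. By Theorem \ref{T1}, $\ell_{\rm mean}/\eta$ is at least of the order of a positive power of $L/n^\beta$. So we can choose $L'=o(L)$ such that $\ell_{\rm mean}$ at error $e^{-L'}$ is of larger order than $\sqrt{L/n}$. The interval of the theorem has median length $O(\sqrt{L/n})$. Hence $e_n>e^{-L'}$ for large $n$.

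Now let $L/n^\beta\to0$ and fix $\epsilon>0$. We claim that, with $c$ depending on $\epsilon$,
\begin{equation}\label{md}
\PP\big(nV>K_\alpha^2+\epsilon\ \text{ or }\ S_n^2<1-\epsilon\big)\le Ce^{-cn^\beta}
\end{equation}
for large $n$. Split $V=V_1+V_2$, where $V_1$ collects the terms of \eqref{Sigma} with $|M|\le k$ and $k$ is fixed. Changing one mark changes $n^2V_1$ by at most $2k^2$. By the bounded differences inequality, $nV_1\le K_\alpha^2+\epsilon/2$ outside an event of probability $e^{-cn}$.

A clade with more than $k$ tips lies in a block with $4(1+\zeta_{ji})>ku_j$. So \eqref{F} holds for $V_2$ with $(1+\zeta_{ji}-ku_j/8)_+$ in place of $1+\zeta_{ji}$. For this version of $F$, dominated convergence gives $\E F^2/n\to0$ as $k\to\infty$, uniformly in $n$. Repeat the proof of Lemma \ref{Vlem} with $cn^\beta$ in place of $L$, noting that $(1-\beta)\min(\alpha,1)=1/2$. For large $k$ and small $c$ it gives $nV_2\le\epsilon/2$ with the required probability. The bound on $S_n$ follows from \eqref{gc} and \eqref{Slow} with a small fixed $t$. This proves \eqref{md}, and Lemma \ref{root} transfers it to $\PP^\delta_{0,1}$.

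Under $\PP^\delta_{0,1}$ and given the tree, the sample mean is normal with mean $\delta e^{-\alpha U_n}$ and variance $V-e^{-2\alpha U_n}\ge0$. So its modulus is at most $\sqrt V(|\delta|+|N_1|)$, where $N_1$ is standard normal. Since $z_{1-x/2}^2\sim2L$,
\[
e_n\le e^{-(1-C\epsilon)L}+Ce^{-cn^\beta}
\]
for large $n$. As $\epsilon$ is arbitrary, $e_n\le x^{1-o(1)}$.\hfill$\Box$

\appendix
\section{The distance between sorted samples}\label{app}

\begin{lemma}\label{sort}
Let $\gamma$ be a normal density with mean in $[0,1]$, variance in $[1,2]$ and distribution function $\Gamma$. Let $Z$ be a centered normal vector in $\mathbb R^n$ with unit variances and nonnegative covariances with average $V$. Suppose that the distribution functions $F_i$ of $W_i=g_i(Z_i)$ satisfy, for all $t$,
\[
\min\big(F_i(t),1-F_i(t)\big)\le Ce^{4|t|}\gamma(t),\qquad\Big|\frac1n\sum_iF_i(t)-\Gamma(t)\Big|\le n^{-9}.
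\]
Then the empirical measure $\mu$ of $W$ satisfies $\E\mathcal W_2^2(\mu,\gamma)\le n^{o(1)}V$, where the $o(1)$ depends only on $C$. For two such vectors with the same $\gamma$, and with averages $V$ and $V'$, the expected squared distance between their sorted versions is at most $n^{1+o(1)}(V+V')$.
\end{lemma}
\begin{proof}
Let $\hat F$ be the distribution function of $\mu$. In one dimension, Peyre's comparison of $\mathcal W_2$ with the weighted $\dot H^{-1}$ norm \cite{Peyre} reads
\[
\mathcal W_2^2(\mu,\gamma)\le4\int\frac{(\hat F-\Gamma)^2}\gamma .
\]
By Gebelein's inequality \cite{Gebelein}, the correlation between a function of $Z_i$ and a function of $Z_k$ is at most the correlation between $Z_i$ and $Z_k$. Hence
\[
\E(\hat F(t)-\Gamma(t))^2\le CVe^{4|t|}\gamma(t)+n^{-18}.
\]
Put $t_n=4\sqrt{\ln n}$, and note that $V\ge1/n$. On $[-t_n,t_n]$ we have $e^{4|t|}\le n^{o(1)}$ and $1/\gamma\le n^{8+o(1)}$. So this part of the integral has expectation at most $n^{o(1)}V$.

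If $\max|W_i|\le t_n$, the rest of the integral equals $\int_{|t|>t_n}\min(\Gamma,1-\Gamma)^2/\gamma\le n^{-4+o(1)}$. The opposite event has probability at most $n^{-3+o(1)}$. Since $\E\mathcal W_2^4(\mu,\gamma)=O(1)$, it contributes at most $n^{-3/2+o(1)}$. For the last assertion, the squared distance between two sorted vectors is $n$ times the squared $\mathcal W_2$ distance between their empirical measures.
\end{proof}

\end{document}
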